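# On the Smallest Failure Sets of Affine Invariant Descent Directions

Claude

*Autonomous unpublished manuscript*

Preprint, January 2027

**Abstract**

Dai, Jarre and Lieder showed by example that a fully affine invariant descent direction need not exist, even when the Hessian is nonsingular. We determine how often an invariant direction must fail. Consider rules that compute a direction from the first $p\ge2$ derivatives, at one point, of a function of $n\ge2$ variables. Every affine invariant rule violates the locally uniform angle condition on an explicit set of Taylor polynomials of codimension
$$\kappa(n,p)=\sum_{0\le 2k\le p-1}\binom{n+p-2-2k}{n-1}-n+1,$$
and there is an affine invariant rule whose failure set has exactly this codimension. Except for at most one value of $p$ in each dimension, its direction can also be made invariant under scaling of the objective. Since $\kappa(n,2)=1$ and $\kappa(n,3)>n$, the third derivative marks a threshold. Second order rules fail near every nondegenerate saddle point. In contrast, for almost every cubic perturbation of any $C^4$ function, one fully affine invariant third order method drives the gradient to zero from every starting point with a bounded sublevel set.

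**Key words:** Affine invariance, descent direction, angle condition, higher derivatives, invariant theory.

## 1 Introduction

Newton's method does not depend on the choice of affine coordinates [5]. For nonconvex objectives the Newton direction has to be modified to obtain descent, and the usual modifications destroy this invariance. Dai, Jarre and Lieder [4, Theorem 3.1] proved that the conflict cannot always be avoided. At certain points of an indefinite quadratic function of two variables, no descent step is invariant under both linear substitutions and scaling of the objective. They observe that these points form a null set and that the signed Newton direction violates the standard angle condition nearby.

On the positive side, Cheng, Cheng and Yau [3] proposed the affine normal of the level set as a search direction. Niu, Sheshmani and Yau [9] recently developed this third order direction for nonconvex problems. It is an invariant descent direction wherever the Hessian is nonsingular on the tangent space of the level set. On the remaining hypersurface in the space of derivatives their algorithm falls back on steepest descent, and their global convergence theory assumes a bound equivalent to the angle condition. This leaves the question of whether some other invariant rule can do better than a hypersurface, and by how much.

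We answer this question for rules that use the first $p\ge2$ derivatives at a single point. A rule is said to fail at a Taylor polynomial if the angle condition holds in no neighborhood of it. The results are as follows.

1. Every affine invariant rule fails on an explicit set of codimension $\kappa(n,p)$. Neither continuity nor scaling invariance is assumed. For $n\ge3$, scaling invariance can also be removed from the nonexistence statement of [4].
2. This codimension is attained for all $n,p\ge2$. It is attained by a fully affine invariant direction unless $n\ge3$ and $p$ equals one explicit value $p_n\ge5$. For $(n,p)=(3,5)$ we show that the exception is real.
3. With three derivatives, the exceptional set can therefore be reduced from codimension one to codimension $(n^2-n+4)/2$, and no further. Almost every cubic perturbation of a $C^4$ function avoids such a set altogether. For these functions, global convergence to stationarity follows on bounded sublevel sets, with no assumption on the iterates.

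The optimal rule is defined by integrals and suprema over a group. We make no claim about the cost of evaluating it.

The negative results use the symmetry principle of [4]. The construction uses averaging over proper group actions [10] and the Hilbert–Mumford criterion [7]. The idea of obtaining properness by discarding one set from each pair of opposite attracting sets appears in other settings in [1, 6]. The main work here is to show that the discarded sets are small enough, and to treat the one stratum that is too large to be discarded.

Section 2 contains the definitions. Section 3 establishes the obstruction, constructs the optimal rule, and derives the main result, Theorem 3.1, and its consequences. Section 4 concludes.

### 1.1 Notation

Throughout, $n,p\ge2$. Let $J$ be the space of real polynomials in $n$ variables of degree at most $p$ without constant term. Its elements are called *jets*. The jet of $f$ at $x$ is the Taylor polynomial $j_xf\in J$ of $f(x+\cdot)-f(x)$. For $q\in J$ we write $g=g(q)=\nabla q(0)$, $H=D^2q(0)$ and $T=D^3q(0)$, and we set $J^\circ=\{q\in J\mid g\ne0\}$. The adjugate of $H$ is $\operatorname{adj}H$. The bracket $[\,\cdot\,]$ equals 1 for a true statement and 0 otherwise. Dimension means Hausdorff dimension, which for semialgebraic sets is the usual one.

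Put
$$h_k=\binom{n-1+k}{k},\qquad N=N_p=h_{p-1}+h_{p-3}+\cdots,\qquad \kappa=\kappa(n,p)=N-n+1,$$
where the sum ends with $h_1$ or $h_0$. Then $N$ counts the monomials $x^\alpha\in J$ with $\alpha_1>\alpha_2$, since $h_{p-1-2k}$ of them have $\alpha_2=k$.

The ratio $h_{k-1}/h_k=k/(n+k-1)$ increases to 1, so $N_p/h_p$ increases to infinity. Let $p_n$ be the least $p$ with $N_p\ge h_p$. One finds $p_2=3$ and $p_3=5$. For $n\ge3$ we have $p_n\ge5$, because $N_4/h_4\le13/15$.

## 2 Definition of failure sets and examples

**Definition 2.1** A *rule* of order $p$ is any map $\mathcal R:J^\circ\to\mathbb R^n$. It is *affine invariant* if $A\,\mathcal R(q\circ A)$ is a positive multiple of $\mathcal R(q)$ for all $q\in J^\circ$ and $A\in GL_n(\mathbb R)$. It is *fully affine invariant* if, in addition, $\mathcal R(\lambda q)$ is a positive multiple of $\mathcal R(q)$ for all $\lambda>0$.

As in [4, Definition 2.3], only the direction matters, and the step length is left to a line search. If descent directions are normalized by $g^T\mathcal R=-1$, affine invariance becomes the exact identity $A\,\mathcal R(q\circ A)=\mathcal R(q)$. The rules with several points considered in [4] are reduced there to one-point rules by a consistency assumption.

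**Definition 2.2** A jet $q\in J^\circ$ is *regular* for $\mathcal R$ if there are $\sigma>0$ and a neighborhood of $q$ on which
$$\mathcal R\neq0\qquad\text{and}\qquad g^T\mathcal R\le-\sigma\|g\|\,\|\mathcal R\|.\tag{1}$$
The other jets in $J^\circ$ form the *failure set* $F(\mathcal R)$.

A substitution $A$ changes $\sigma$ by at most the condition number of $A$. Hence the failure set of an affine invariant rule is invariant under linear substitutions.

### 2.1 Examples

**E1.** Let $\theta(q)=g^T(\operatorname{adj}H)g$. This is $\|g\|^2$ times the determinant of the form $H$ on $g^\perp$. The signed Newton direction
$$\mathcal R(q)=-\theta(q)\,(\operatorname{adj}H)\,g$$
is continuous and fully affine invariant, and $g^T\mathcal R=-\theta^2$. Its failure set is the hypersurface $\theta=0$. This is also the set on which the affine normal of [3, 9] is undefined.

**E2.** Let $n=2$ and $p=3$. Put $\xi=(-g_2,g_1)^T$, and let $D$ be the discriminant of the quadratic form $x\mapsto\det T(x,\cdot,\cdot)$. Define
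$$I_1=\operatorname{tr}\big((\operatorname{adj}H)\,T(\xi,\cdot,\cdot)\big),\quad I_2=\det T(\xi,\cdot,\cdot),\quad I_3=H(\xi,\xi)^2D,\quad I_4=T(\xi,\xi,\xi)^2D.$$
Replacing $q$ by $\lambda q\circ A$ multiplies these by the powers $3,4,10,12$ of $\lambda\det A$. Therefore
$$\mathcal R=-\nabla_g\big(I_1^{40}+I_2^{30}+I_3^{12}+I_4^{10}\big)$$
is fully affine invariant. By Euler's identity, $g^T\mathcal R<0$ unless all four $I_l$ vanish.

The common zeros have codimension at least $3=\kappa(2,3)$. To see this, fix $g\neq0$ and choose coordinates with $\xi=e_1$. Let $t_k$ be the entry of $T$ with $k$ indices equal to 2. If $D\ne0$, then a common zero satisfies $H_{11}=t_0=t_1=0$. If $D=0$, it satisfies $t_0t_2-t_1^2=t_0t_3-t_1t_2=0$, which has codimension two. Then $I_1=0$ is a further nontrivial condition on $H$, unless $t_0=t_1=t_2=0$.

## 3 The optimal codimension of the failure set

### 3.1 An unavoidable set of jets

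Write $x=(u,v,z)$ with $z\in\mathbb R^{n-2}$. Let $V\subset J^\circ$ consist of the jets whose linear part is a multiple of $v$ and whose monomials $u^av^bz^\beta$ all satisfy $a\le b$. Set
$$\Sigma=\{q\circ A\mid q\in V,\ A\in GL_n(\mathbb R)\}.$$

**Proposition 3.1** *The set $\Sigma$ is semialgebraic of codimension $\kappa$, and $\Sigma\subset F(\mathcal R)$ for every affine invariant rule $\mathcal R$.*

**Proof.** The set $V$ has codimension $N+n-2$. It is stable under the group $P$ of matrices preserving the $u$-axis and the hyperplane $v=0$, and $P$ has codimension $2n-3$ in $GL_n$. A generic $q\in V$ determines both subspaces: the hyperplane is $g^\perp$, and the axis is the kernel of the form $H$ on $g^\perp$. Thus the fibers of the map $V\times GL_n\to\Sigma$ have dimension at least $\dim P$, with equality generically. The codimension of $\Sigma$ is therefore $N+n-2-(2n-3)=\kappa$.

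For the inclusion it suffices to consider $q\in V$ with linear part $v$. Split $q=q_0+q_+$ into the terms with $a=b$ and those with $a<b$. For $t>0$ let
$$A_t(u,v,z)=(v/t,\;tu,\;z),\qquad q^t=q+q_+\circ A_t .$$
Since $A_t$ turns $u^av^b$ into $t^{b-a}u^bv^a$, we have $q^t\to q$ as $t\to0$. Moreover $A_t^2=I$ and $q_0\circ A_t=q_0$, so $q^t\circ A_t=q^t$.

Let $y=\mathcal R(q^t)$. Then $A_ty$ is a positive multiple of $y$. As $A_t^2=I$, this gives $A_ty=y$, that is, $y_2=ty_1$. The linear part of $q^t$ is $tu+v$, so
$$|g(q^t)^Ty|=2t|y_1|\le2t\,\|g(q^t)\|\,\|y\|.$$
Hence (1) holds in no neighborhood of $q$. □

For quadratic jets, descent itself is impossible.

**Proposition 3.2** *A jet $q\in J^\circ$ of degree at most two belongs to $\Sigma$ if and only if $\theta(q)=0$. If $\theta(q)=0$ and $n\ge3$, then $g^T\mathcal R(q)=0$ for every affine invariant rule.*

**Proof.** For $q\in V$ the $u$-axis lies in the kernel of $H$ on $g^\perp$, so $\theta=0$ on $\Sigma$. Conversely, let $\theta(q)=0$. Choose coordinates with $g^Tx=v$ and with the $u$-axis in this kernel. Then $q=v+\beta uv+q_2(v,z)$ for a quadratic form $q_2$, so $q\in\Sigma$.

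If $\beta=0$, then $q$ is preserved by $(u,v,z)\mapsto(u+v,v,z)$. If $\beta\ne0$, a change of the coordinate $u$ gives $q=v+uv+z^TCz$ with $C$ symmetric. This is preserved by
$$(u,v,z)\mapsto(u-2b^TCz-v\,b^TCb,\ v,\ z+vb),\qquad 0\ne b\in\mathbb R^{n-2}.$$
Both maps are unipotent, so the relevant one must fix $\mathcal R(q)$. All their fixed vectors satisfy $v=0$. □

**Remark 3.1** The case $\beta\ne0$ includes nonsingular Hessians, and adding $\|x\|^{2p}$ makes $q$ coercive without changing its jet. For $n\ge3$ this gives the conclusion of [4, Theorem 3.1] without scaling invariance.

The argument for $\beta=0$ is valid for all $n\ge2$. Together with E1 it settles the case left open in [4, Remark 3.1]. For a quadratic function whose Hessian has a one-dimensional kernel $\mathbb R\zeta$, an affine invariant descent direction exists exactly where $g^T\zeta\ne0$.

### 3.2 Counting monomials

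In Sections 3.2–3.4 we assume $p\ge3$. Given $\omega=(w,c)\in\mathbb R^n\times\mathbb R$, assign to $x^\alpha$ the *weight* $w^T\alpha-c$. Let $N_+$ and $N_-$ be the numbers of monomials in $J$ of positive and of negative weight. Let $d(w)$ be the number of pairs $i<k$ with $w_i\ne w_k$. Call $\omega$ *special* if it is a nonzero multiple of $(e_i-e_k,0)$ for some $i\ne k$.

**Lemma 3.1** *Let $\omega\ne0$ be not special, with $\min_iw_i\le c\le\max_iw_i$. If $p=p_n$, assume also that $\omega$ is not a multiple of any $(e_i,1)$. Then*
$$\max(N_+,N_-)\ge\kappa+d(w).$$

**Proof.** We may permute the variables and multiply $\omega$ by any nonzero real number. Let $w$ have $r$ nonzero entries and $s=n-r$ zero entries. The hypotheses give $r\ge1$. With $\eta=d(w)-n+1$, the claim is $\max(N_+,N_-)\ge N+\eta$. Counting over all $|\alpha|\le p$, including $\alpha=0$, put
$$\Delta=\#\{\alpha\mid\alpha_1=\alpha_2\}-\#\{\alpha\mid w^T\alpha=c\}.$$
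Then $N_++N_-=2N+\Delta-[c\ne0]$. The claim therefore follows whenever
$$\Delta\ge2\eta-[c=0].\tag{2}$$

*Step 1: all nonzero entries of $w$ are equal.* Assume $w_1=\dots=w_r=1$. Then $\eta=(r-1)(s-1)$ and $0\le c\le1$.

If $c<1$, the $N$ monomials with $\alpha_1>\alpha_2$ have positive weight. So do the $(r-1)s$ monomials $x_ix_k$ with $2\le i\le r<k$. This suffices.

If $c=1$ and $r=1$, then $\eta=0$ and
$$N_-=h_p-1,\qquad N_+=h_0+\dots+h_{p-2}=N_p+N_{p-1}-h_{p-1}.$$
Thus $N_-\ge N$ for $p<p_n$, and $N_+\ge N$ for $p>p_n$.

If $c=1$ and $r\ge2$, then $\Delta$ is the coefficient of $t^p$ in
$$(1-t)^{-s-1}\Big((1-t^2)^{-1}(1-t)^{2-r}-rt\Big).$$
The second factor is $(1-t)^2+\binom{r-1}2t^2+t^4$ plus a series with nonnegative coefficients. Hence
$$\Delta\ge\binom{s+1}3+\binom{r-1}2(s+1)+[p\ge4].$$
This proves (2) for $s\le1$. For $s\ge2$ use $\binom{s+1}3\ge3s-5$. This gives (2) for $r=3$, and by induction for $r>3$. It also gives (2) for $r=2$, unless $s=2$ and $p=3$. In that case $N_+=13$ and $N+\eta=12$.

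*Step 2: reduction of the other cases to $p=3$.* From now on $w_1=a$ and $w_2=b$ are distinct and nonzero. We use the following fact.

(∗) If $a_1,a_2,a_3$ are distinct, then $\sum a_i\beta_i$ takes any given value for at most $\lfloor t/2\rfloor+1$ triples $\beta$ of nonnegative integers with sum $t$.

Indeed, the solutions differ by multiples of a primitive integer vector with zero sum and no zero entry. Such a vector has an entry of modulus at least two. Note also that exactly $\lfloor t/2\rfloor+1$ triples with sum $t$ have $\beta_1=\beta_2$.

For a monomial $\mathfrak m=x_3^{\alpha_3}\cdots x_n^{\alpha_n}$ of degree $p-t$, where $0\le t\le p$, define
$$\delta(\mathfrak m)=\lfloor t/2\rfloor+1-\#\{(\alpha_1,\alpha_2)\mid\alpha_1+\alpha_2\le t,\ w^T\alpha=c\}.$$
Then $\Delta=\sum\delta(\mathfrak m)$. Applying (∗) to $\Pi=\{0,a,b\}$ shows that $\delta\ge0$. Below, the indices $i,k,l$ are at least 3. We have
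$$\eta=\#\{i\mid w_i\notin\{a,b\}\}+\#\{i<k\mid w_i\ne w_k\}.\tag{3}$$

Suppose that $w$ takes only the values $a,b$ and that $p\ge4$. For $w_i\ne w_k$, at least $p-2\geq 2$ of the monomials $x_i^ex_k^{p-e}$, $0<e<p$, have $\delta=1$. So (2) follows from (3).

If $w$ takes at least three values, apply (∗) to three variables with distinct $w$-values, fixing the other exponents. This shows that each degree $|\alpha|$ contributes a nonnegative amount to $\Delta$. Hence (2) for $p=3$ implies (2) for all $p\geq3$. We now take $p=3$ unless stated otherwise.

*Step 3: the basic estimate.* Put $\delta_i=\delta(x_i^3)+\delta(x_i^2)+\delta(x_i)$. The three summands vanish exactly when, respectively,

- $3w_i=c$;
- $c-2w_i\in\Pi$;
- $\Pi$ is an arithmetic progression with middle term $(c-w_i)/2$.

Any two of these conditions imply $w_i\in\Pi$. So $\delta_i\ge2$ if $w_i\notin\Pi$.

For $w_i\ne w_k$, the sum $\delta(x_i^2x_k)+\delta(x_ix_k^2)+\delta(x_ix_k)$ is at least 1. It is at least 2 unless, possibly after exchanging $i$ and $k$,
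$$w_i\in\Pi\quad\text{and}\quad w_k=c-2w_i\neq w_i.\tag{4}$$
Let $\nu_i$ be the number of $k$ satisfying (4). For two such indices $k<l$ we have $\delta(x_ix_kx_l)=1$. These monomials are distinct for distinct $i$, and $\binom{\nu_i}2\ge\nu_i-[\nu_i>0]$. Finally, if $c\ne0$, then $\delta(x_i^2x_k)=1$ whenever $i\ne k$ and $w_i=w_k=0$. Summing and using (3),
$$\Delta-2\eta\ \ge\ [c\ne0]\,s(s-1)+\sum_i\rho_i,\qquad \rho_i=\delta_i-2[w_i\notin\{a,b\}]-[\nu_i>0].\tag{5}$$
If $w_i\notin\Pi$, then $\nu_i=0$ and $\rho_i\ge0$. If $w_i\in\{a,b\}$, then $\rho_i\geq0$ as well, because $\nu_i>0$ implies $3w_i\ne c$. Thus $\Delta\ge2\eta$ when $s=0$, for any $c$.

*Step 4: $s\ge1$ and $c\ne0$.* Normalize $c=1$. If $w$ takes two values outside $\{0,1\}$, choose them as $a,b$. Then $w_i=0$ implies $\delta_i\ge3$, so all $\rho_i\ge0$.

Otherwise $w$ takes exactly the values $0$, $a=1$ and $b$. Let
$$e=[b=\tfrac12]+[w_k=1\text{ for some }k\ge3].$$
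For $w_i=0$ we have $\rho_i\ge-e$. These indices and the first term of (5) together contribute at least $s(s-1-e)\ge-e$. It therefore suffices to find an index $k$ with $w_k\ne0$ and $\rho_k\ge e$.

Suppose that some $w_k=1$. If $b\ne-1$, then $\rho_k\ge3$. If $b=-1$, then $e=1$, and either $\rho_k\ge1$ or there is an $l$ with $w_l=-1$. In the latter case $\rho_l\ge3$.

Suppose that no $w_k$ equals 1. Then $s(s-1-e)\ge0$ unless $b=\frac12$ and $s=1$. In that case any $k$ with $w_k=\frac12$ has $\rho_k\ge1=e$. Only $w=(1,\frac12,0)$ remains, for which $\eta=1$. For $p=3$ we have $\Delta=1$, but $N_+=8=N+\eta$ directly. Degree four adds $3-2=1$ to $\Delta$, so (2) holds for $p\ge4$.

*Step 5: $s\ge1$ and $c=0$.* If $r=2$, then $a+b\ne0$ because $\omega$ is not special. We may assume $a+b>0$ and $a>b$. For every $p\ge3$, the monomials with $\alpha_1>\alpha_2$ have positive weight, as do $x_1x_2$ and all $x_1x_2x_i$. So $N_+\ge N+n-1$, whereas $\eta=n-2$.

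Let $r\ge3$. Let $\Delta',\eta'$ refer to the $r$ variables of nonzero weight alone, so that $\Delta'\ge2\eta'$ by Step 3. Let $M$ be the number of quadratic monomials of nonzero weight in these variables. The total number of monomials of nonzero weight is $n^2+n+2+\Delta$. Of these, $s(M+r)+\binom{s+1}2r$ involve a variable of weight zero, and $r^2+r+2+\Delta'$ do not. Since $\eta=\eta'+s(r-1)$, we obtain
$$\Delta-2\eta=\Delta'-2\eta'+s(M-2r)+\binom s2(r-2).$$
If $M\ge2r-1$, this is at least $\binom s2-s\ge-1$, as required.

Now $\binom{r+1}2-M$ counts the pairs of opposite nonzero entries of $w$, and is at most $\lfloor r^2/4\rfloor$. Hence $M<2r-1$ only if the nonzero entries are proportional to $(1,1,-1)$ or $(1,1,-1,-1)$. There $M=2r-2$, and $\Delta'-2\eta'$ equals 3 or 6, respectively. So $\Delta-2\eta\ge3-2s+\binom s2\ge0$. □

The geometric meaning of the lemma is as follows. Let $J_\omega$ be the span of the monomials in $J$ of nonnegative weight, and put $Z(\omega)=J_\omega\circ GL_n(\mathbb R)$. The space $J_\omega$ is stable under the group $P_w$ of substitutions that replace each $x_i$ by a combination of the $x_k$ with $w_k\ge w_i$. This group has codimension $d(w)$, and $GL_n=P_w\,O(n)$. Thus $Z(\omega)=J_\omega\circ O(n)$ is closed and semialgebraic, and
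$$\operatorname{codim}Z(\omega)\ge N_--d(w),\qquad\operatorname{codim}Z(-\omega)\ge N_+-d(w).\tag{6}$$
Under the hypotheses of Lemma 3.1, one of these two sets has codimension at least $\kappa$.

### 3.3 The special stratum

All special $\omega$ give the same set $S=Z(\omega^*)$, where $\omega^*=(w^*,0)$ and $w^*=(-1,1,0,\dots,0)$. For $S$, the bound (6) falls short of $\kappa$ by $n-2$. On most of $S$ we shall obtain descent directions from polynomial invariants.

Consider the real polynomials $I(g,H,T)$ that are invariant under $SL_n$, homogeneous in each of $g,H,T$, and of positive degree in $g$. Let $B\subset J$ be their common zero set. By Hilbert's basis theorem, $B$ is defined by finitely many of them, say $I_1,\dots,I_L$.

**Lemma 3.2** *The set $S\cap B$ has codimension at least $\kappa$.*

**Proof.** We use three standard facts. The first two concern representations of $SL_n(\mathbb C)$.

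- Two points at which all polynomial invariants agree have intersecting orbit closures [8, Chapter 1, §2].
- If the orbit closure of a point meets a closed invariant subvariety, then some one-parameter subgroup drives the point to a limit in that subvariety [7, Theorem 1.4].
- An algebraic torus acting on a nonempty complex projective variety has a fixed point [2, Theorem 10.4].

Let $\mathcal D_m$ be the constructible set of complex polynomials in $m$ variables, of degree at most three and without constant term, that have the following property. In suitable linear coordinates, and for suitable integer weights with $\sum w_i\le0$ and $c=0$, all their monomials have nonnegative weight and their linear monomials have positive weight.

*Step 1: $\mathcal D_m$ has complex codimension at least $m$.* The condition $g=0$ has codimension $m$, so let $g\ne0$. For integers $t\ge1$ put $n_\pm(t)=\#\{i\mid\pm w_i\ge t\}$. Then $\sum_t(n_+(t)-n_-(t))\le0$. Choose $t$ with $n_-(t)>n_+(t)$ if possible. Otherwise $n_+=n_-$, and we choose $t=1$. Let
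$$X=\operatorname{span}\{e_i\mid w_i\le-t\},\qquad Y=\operatorname{span}\{e_i\mid w_i<t\}\cap\ker g^T.$$
In both cases $X\subset Y$ and $\dim X+\dim Y\ge m$; note that for $t=1$ the intersection with $\ker g^T$ has no effect. The weights force
$$g^TY=0,\qquad H(X,Y)=0,\qquad T(X,X,Y)=0.$$
Shrink $X$ to dimension $k=m-\dim Y\ge1$. For fixed $X\subset Y$, the first equation imposes $m-k$ linear conditions. The second imposes $\binom{k+1}2+k(m-2k)$, and the third at least as many as the second. The pair $X\subset Y$ depends on $k(m-k)+k(m-2k)$ parameters. The codimension is therefore at least
$$m-k+k(k+1)+2k(m-2k)-k(m-k)-k(m-2k)=m.$$

*Step 2: reduction to weight zero.* Let $D_t=\operatorname{Diag}(1/t,t,1,\dots,1)$. For $q\in J_{\omega^*}$, the jets $q\circ D_t$ converge to the weight zero part of $q$ as $t\to0$. Truncated to degree three, this part is
$$q_0=\varphi(z)+uv\,(a+\ell(z)),$$
where $z$ has $m=n-2$ components and $\ell$ is linear. Thus $q\in B$ if and only if $q_0\in B$.

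We show that $q_0\in B$ is a condition of codimension at least $m$ on $(\varphi,a,\ell)$. As $J_{\omega^*}\cap B$ is stable under $P_{w^*}$, this yields
$$\operatorname{codim}(S\cap B)\ge N+m-(2n-3)=\kappa.$$
We may assume $m\ge1$.

*Step 3: the condition $q_0\in B$.* If $q_0\in B$, then deleting its linear part changes no invariant. By the first two facts, a one-parameter subgroup drives $q_0$ into $\{g=0\}$. Hence $q_0\in\mathcal D_n$, with weights of sum zero.

For these weights, the defining property depends on the coordinates $x_i'$ only through the flag of spaces $\operatorname{span}\{x_i'\mid w_i\ge t\}$. The flags for which it holds form a nonempty projective variety. This variety is stable under the torus $\{D_t\mid t\in\mathbb C^*\}$, which fixes $q_0$. By the third fact we may take a fixed flag. Its members are spanned by eigenvectors of the torus. We may therefore take the coordinates to be $u$, $v$ and linear forms $z_1',\dots,z_m'$ in $z$, with weights $w_u,w_v,w_1',\dots,w_m'$. There are three cases.

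If $a\ne0$, then $w_u+w_v\ge0$. Hence $\sum w_i'\le0$ and $\varphi\in\mathcal D_m$, which has codimension at least $m$.

The case $a=0$, $\ell=0$ has codimension $m+1$.

If $a=0$ and $\ell\ne0$, let $z_i'$ be a variable of least weight occurring in $\ell$. Then $w_u+w_v+w_i'\ge0$, so $\sum_{k\ne i}w_k'\le0$. On $\ker\ell$, the variable $z_i'$ is a combination of other variables of no smaller weight. Therefore $\varphi|_{\ker\ell}\in\mathcal D_{m-1}$. For each $\ell$, restriction to $\ker\ell$ is linear and surjective, so this case has codimension at least $1+(m-1)$.

These bounds on complex codimension imply the same bounds for the real points. □

### 3.4 An optimal rule

Let $G=GL_n(\mathbb R)\times\mathbb R_{>0}$ if $p\ne p_n$, and $G=GL_n(\mathbb R)\times\{1\}$ if $p=p_n$. An element $\gamma=(A,\lambda)$ acts on the right by $q\gamma=\lambda\,q\circ A$.

Only finitely many distinct sets $Z(\omega)$ occur. Let $E$ be the union of $S\cap B$ and of all $Z(\omega)$ of codimension at least $\kappa$. Then $E$ is closed, semialgebraic, $G$-invariant and of codimension at least $\kappa$. Put $U=J^\circ\setminus E$.

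**Lemma 3.3** *Let $K,K'\subset U$ be compact, and let $\Gamma=\{\gamma\in G\mid K\gamma\cap K'\ne\emptyset\}$. Then $\log\lambda$ and $\log|\det A|$ are bounded on $\Gamma$. If $K'\cap S=\emptyset$, then $\Gamma$ is compact.*

**Proof.** The set $\Gamma$ is closed, and we may enlarge $K$ and $K'$ to be $O(n)$-invariant. By the singular value decomposition, it suffices to consider sequences
$$\gamma_k=\big(\operatorname{Diag}(e^{w^k_1},\dots,e^{w^k_n}),\,e^{-c^k}\big)\in\Gamma$$
for which $\omega^k=(w^k,c^k)$ tends to infinity. We show that then $K'$ meets $S$, and that $c^k$ and $\sum_iw_i^k$ are bounded along a subsequence. Both assertions follow from this.

Choose $q_k\in K$ with $q_k\gamma_k\in K'$. Pass to a subsequence such that $q_k\to q$ and $q_k\gamma_k\to q'$, and such that the $\omega^k$-weight of each monomial is bounded, tends to $+\infty$, or tends to $-\infty$. Let $\Lambda$ be the space of those $\omega$ that give weight zero to all monomials of the bounded kind. If $p=p_n$, require also $c=0$.

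The distance from $\omega^k$ to $\Lambda$ is bounded. For large $k$, the orthogonal projection $\omega$ of $\omega^k$ onto $\Lambda$ is therefore nonzero, and it gives zero, positive and negative weight to the three kinds of monomials.

The element $\gamma_k$ multiplies each coefficient by the exponential of its $\omega^k$-weight. Hence $q\in J_{-\omega}$ and $q'\in J_\omega$. Both jets have nonzero gradient, so $\min_iw_i\le c\le\max_iw_i$. Neither lies in $E$, so Lemma 3.1 and (6) force $\omega$ to be special. Thus $q'\in S$. Moreover, the projections satisfy $c=0$ and $\sum_iw_i=0$ for all large $k$, which gives the required bounds. □

**Proposition 3.3** *There is a rule $\mathcal R$ with $F(\mathcal R)\subset E$ and*
$$\mathcal R(q\gamma)=(\lambda A)^{-1}\mathcal R(q)\qquad\text{for all }q\in J^\circ,\ \gamma=(A,\lambda)\in G.\tag{7}$$

**Proof.** We first treat $U\setminus S$. Choose countably many continuous functions $\psi_i\ge0$ with compact support in $U\setminus S$, such that the sets $\{\psi_i>0\}$ cover $U\setminus S$. With a left Haar measure on $G$, put
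$$y_i(q)=-\int_G\psi_i(q\gamma)\,\lambda A\,g(q\gamma)\,d\gamma\qquad(q\in U).$$
By Lemma 3.3, $y_i$ is well defined and continuous on all of $U$. Left invariance gives (7) for $y_i$. Since $g(q\gamma)=\lambda A^Tg(q)$,
$$g(q)^Ty_i(q)=-\int_G\psi_i(q\gamma)\,\|g(q\gamma)\|^2\,d\gamma .$$
Using an exhaustion of $U$ by compact sets, choose $\epsilon_i>0$ such that $\mathcal R_0=\sum\epsilon_iy_i$ converges locally uniformly. Then $\mathcal R_0$ is continuous and satisfies (7). Moreover $g^T\mathcal R_0\le0$ on $U$, with strict inequality on $U\setminus S$.

Next we use the invariants. Homogeneity and $SL_n$-invariance give $I_l(q\gamma)^2=\chi_l(\gamma)I_l(q)^2$, where $\chi_l$ is a product of powers of $\lambda$ and $|\det A|$. Differentiating with respect to $g$,
$$(\nabla_gI_l^2)(q\gamma)=\chi_l(\gamma)\,(\lambda A)^{-1}(\nabla_gI_l^2)(q).$$
To cancel the factor $\chi_l$, take a continuous $\phi\ge0$ with compact support in $U$ and set
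$$\tau(q)=\sup_{\gamma\in G}\chi_l(\gamma)\,\phi(q\gamma).$$
This function is locally bounded on $U$ by Lemma 3.3. It satisfies $\tau\ge\phi$ and $\tau(q\gamma)=\tau(q)/\chi_l(\gamma)$. Summing countably many such functions with small positive coefficients gives a function $\tau_l$ with the same transformation law, which is bounded above and away from zero on compact subsets of $U$.

Define
$$\mathcal R=\mathcal R_0-\sum_{l=1}^L\tau_l\,\nabla_gI_l^2\quad\text{on }U,\qquad \mathcal R=0\quad\text{on }J^\circ\setminus U.$$
Then (7) holds, and $\mathcal R$ is locally bounded on $U$. If $d_l\ge1$ is the degree of $I_l$ in $g$, Euler's identity gives
$$-g^T\mathcal R=-g^T\mathcal R_0+\sum_l2d_l\,\tau_l\,I_l^2 .$$
The continuous function $-g^T\mathcal R_0+\sum_l I_l^2$ is positive on $U$, since $U$ does not meet $S\cap B$. Hence $-g^T\mathcal R$ is bounded away from zero on compact subsets of $U$, and every jet in $U$ is regular. □

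### 3.5 The main theorem and the third order threshold

**Theorem 3.1** *Let $n,p\ge2$.*

*(a) The failure set of every affine invariant rule of order $p$ contains the set $\Sigma$, which has codimension $\kappa(n,p)$.*

*(b) There is an affine invariant rule of order $p$ whose failure set lies in a closed semialgebraic set of codimension $\kappa(n,p)$.*

*(c) If $n=2$ or $p\ne p_n$, in particular if $p\le4$, the rule in (b) can be chosen fully affine invariant.*

**Proof.** Part (a) is Proposition 3.1. For (b) and (c), use E1 if $p=2$, E2 if $(n,p)=(2,3)$, and Proposition 3.3 otherwise. In each case the failure set lies in a closed semialgebraic set of codimension at least $\kappa$. By (a), equality holds. □

**Remark 3.2** The restriction in (c) cannot simply be dropped. Let $(n,p)=(3,5)$, so that $\kappa=20$, and let $\mathcal R$ be fully affine invariant. We show that $F(\mathcal R)$ has codimension at most 19.

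The jets in $J^\circ$ divisible by $x_1$ form a set $W$ of codimension 20. Suppose that $F(\mathcal R)$ contains a nonempty open subset of $W$. Varying the plane $g^\perp$ then gives a subset of $F(\mathcal R)$ of codimension 18.

Otherwise regular jets are dense in $W$. Write $x'=(x_2,x_3)$ and take any $q=x_1k(x')+\varphi(x')\in J^\circ$ with $k(0)=0$. Choose a regular $\tilde q=x_1\tilde k(x')+x_1^2k'(x)\in W$ with $\tilde k$ close to $k$. By (1), the first component of the unit vector along $\mathcal R(\tilde q+\epsilon\varphi)$ stays away from zero as $\epsilon\to0$. By invariance, the direction assigned to
$$\epsilon^{-1}(\tilde q+\epsilon\varphi)(\epsilon x_1,x')=x_1\tilde k+\varphi+O(\epsilon)$$
approaches the $x_1$-axis. Since $\tilde k(0)$ can be arbitrarily small, $q\in F(\mathcal R)$.

These $q$ form a set of codimension 21. A generic one is affine along only one direction, since two such directions would make its quintic part divisible by the cube of a linear form. Varying the direction therefore gives codimension 19.

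We finally pass from jets to functions.

**Corollary 3.1** *(a) Let $f\in C^2(\mathbb R^n)$ have a critical point $x^*$ with nonsingular indefinite Hessian. Every sufficiently small sphere about $x^*$ contains a noncritical point whose jet lies in the failure set of every affine invariant rule of order two. If $n\ge3$, no such rule gives a descent direction at that point.*

*(b) There is a fully affine invariant rule $\mathcal R$ of order three with the following property. For every $f_0\in C^4(\mathbb R^n)$ and almost every polynomial $\pi$ of degree at most three, the jets of $f=f_0+\pi$ are regular at all noncritical points. For such $f$, let $\{x\mid f(x)\le f(x^{(0)})\}$ be bounded, and iterate*
$$x^{(k+1)}=x^{(k)}+t_k\,\mathcal R(j_{x^{(k)}}f),$$
*where $t_k$ is the smallest positive stationary point of $f$ along the ray. Then the iteration stops at a critical point, or $\nabla f(x^{(k)})\to0$. The iterates are invariant under affine changes of variables and positive scaling of $f$.*

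**Proof.** (a) With $H^*=D^2f(x^*)$,
$$\theta(j_{x^*+y}f)=\det(H^*)\,y^TH^*y+o(\|y\|^2).$$
This takes both signs on every small sphere. The sphere is connected and contains no critical point. Propositions 3.1 and 3.2 apply at a zero of $\theta$.

(b) Take $\mathcal R$ from Theorem 3.1(c). Its failure set lies in a semialgebraic set $E'$ of codimension $(n^2-n+4)/2>n$. For $x\in\mathbb R^n$ and $q\in J$ there is a unique $\pi\in J$ with $j_x(f_0+\pi)=q$, and it is a $C^1$ function of $(x,q)$. Since $n+\dim E'<\dim J$, the image of $\mathbb R^n\times E'$ is a null set. This proves the first assertion.

The steps $t_k$ exist because the sublevel set is compact, and $f$ decreases along each step. Suppose that the iterates accumulate at a noncritical point. Along a subsequence converging to it, (1) and continuity of $\nabla f$ give $\rho,\bar t>0$ such that the unit search directions $y^{(k)}$ eventually satisfy
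$$\nabla f(x^{(k)}+ty^{(k)})^Ty^{(k)}\le-\rho\qquad(0\le t\le\bar t).$$
Then $f$ drops by at least $\rho\bar t$ infinitely often, which is impossible. So every accumulation point is critical, and $\nabla f(x^{(k)})\to0$. Invariance of the iterates follows from that of the ray and of its first stationary point. □

## 4 Conclusion

The conflict between affine invariance and descent found in [4] persists for every number $p\ge2$ of derivatives at a point, and the best possible codimension of the failure set is exactly $\kappa(n,p)$. With two derivatives the conflict appears near every nondegenerate saddle point. With three it disappears for almost every cubic perturbation of a $C^4$ objective.

Two questions are not settled here: the optimal codimension for fully invariant rules when $n\ge3$ and $p=p_n$, and whether an optimal third order rule can be evaluated efficiently.
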